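# A short proof of Clarke's theorem on local minima of the dual action

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be a $C^1$ convex Hamiltonian on $\mathbb R^{2n}$ that vanishes at the origin and is positive elsewhere. For superlinear $H$, Clarke showed in 1985 that the dual action has a local minimum when the period lies below an explicit threshold. He deduced the existence of trajectories of prescribed period under power bounds on $H$ at zero or at infinity. We give a short proof of these results by minimizing the dual action under an upper bound on the symplectic area. It uses no approximation, regularity theory or nonsmooth calculus. Superlinearity is not needed, and the period is minimal without Clarke's hypothesis of radial monotonicity.

## 1. Introduction

We look for solutions of Hamilton's equations

$$-\dot p=\nabla_xH(x,p),\qquad \dot x=\nabla_pH(x,p) \tag{1.1}$$

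that are nonconstant and have a given number $T>0$ as their minimal period. For convex $H$, the standard tool is Clarke's *dual action* [3, 4],

$$J_T(x,p)=\int_0^T\{\langle\dot p,x\rangle+G(-\dot p,\dot x)\}\,dt,$$

where $G(u)=\sup_\zeta\{\langle u,\zeta\rangle-H(\zeta)\}$ is the conjugate of $H$.

Clarke and Ekeland [6] treated subquadratic Hamiltonians by minimizing $J_T$ globally. Later versions of that method [12, 1, 8] impose a global growth bound on $H$, perturb $H$, and pass to a limit. In [5], Clarke showed that $J_T$ can have a local minimum even when it is unbounded below. His proof replaces $G$ by a family of integrands of quadratic growth. To each it applies the regularity theory of [7] and the nonsmooth Euler–Lagrange inclusion, and it then removes the modification by an energy estimate. Large periods require a separate coercivity argument, and minimality of the period is proved separately for local and for global minima.

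Here a single minimization does all of this. We bound from above the *area* $-\int\langle\dot p,x\rangle\,dt$, which gives compactness at once. An elementary inequality shows that the bound is not reached. Comparing the minimizer with one curve then gives both (1.1) and smoothness, and comparing it with a second curve gives minimality of the period.

Our *standing hypothesis* is that $H\colon\mathbb R^n\times\mathbb R^n\to\mathbb R$ is convex and $C^1$, with $H(0)=0$ and $H>0$ elsewhere. For $\gamma,\alpha>0$, let $h(\gamma,\alpha)$ be the maximum of $H$ on the box $\{|x|\le\gamma,\ |p|\le\alpha\}$, and let $m(\gamma,\alpha)$ be its minimum on the boundary of that box. Both are positive. Put

$$T^*=\sup_{\gamma,\alpha>0}\frac{\gamma\alpha}{h(\gamma,\alpha)}\in(0,\infty].$$

We use the two growth conditions of [5], in which all constants are positive:

$$H(x,p)\ge a|x|^{1+r}+b|p|^{1+s}\quad\text{for }|(x,p)|<\delta,\qquad\text{with } rs<1; \tag{$\mathrm C_0$}$$

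$$H(x,p)\le A|x|^{1+R}+B|p|^{1+S}\quad\text{for }|(x,p)|>\Delta,\qquad\text{with } RS<1. \tag{$\mathrm C_\infty$}$$

**Theorem 1.1.** *Under the standing hypothesis, (1.1) has a solution of minimal period $T$ in each of the following cases:*

(i) *$(\mathrm C_0)$ holds and $0<T<T^*$;*

(ii) *$(\mathrm C_\infty)$ holds and $T\ge 20/m(1,1)$;*

(iii) *$(\mathrm C_0)$ and $(\mathrm C_\infty)$ both hold and $T>0$.*

This contains [5, Theorem 1.1]. There $H$ is also assumed superlinear, and minimality in (i) is obtained only if $\langle p,\nabla_pH\rangle>0$ for $p\ne0$. The application to Newton's equation [5, Theorem 1.2] follows as well.

**Theorem 1.2.** *Let $V\colon\mathbb R^n\to\mathbb R$ be convex and $C^1$, with $V(0)=0$ and $V>0$ elsewhere. Suppose that $V(x)\ge\varepsilon|x|^{2-\lambda}$ near $0$ for some $\varepsilon,\lambda>0$, and put $v(\gamma)=\max_{|x|\le\gamma}V(x)$. Then $\ddot x=-\nabla V(x)$ has a solution of minimal period $T$ whenever*

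$$0<T<\sup_{\gamma,\alpha>0}\frac{\gamma\alpha}{v(\gamma)+\alpha^2/2}.$$

We also recover the variational results behind these theorems, namely the existence of smooth local and global minimizers [5, Theorem 2.1 and Proposition 2.1]. They appear as the Corollary in §3.1.

Several ingredients have earlier sources.

- The lower bound (2.3) for $G$, and its use to confine $x$, come from [5].
- Fixing the area goes back to Clarke's isoperimetric treatment of prescribed energy [4]. The rescaling in §3.3 is an area-preserving form of the one in [6]; compare [11, §1.5].
- The comparison in §3.1 follows the mechanism of Moameni [13], who inserts the solution of an auxiliary equation into Szulkin's variational inequality [15] and concludes by Fenchel's equality. Minimizing an average of $H$ to obtain a gradient of mean zero is a device used in [12, Chapter 3] and [8].
- For $C^2$ Hamiltonians with positive definite Hessian, minimal periods have also been obtained through the Morse index [9, 10] and through symplectic capacities [14].

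What we add is the bound on the area, its equivalence with Clarke's constraint on $x$ (the Lemma of §2.1), and the resulting short proof. Beyond elementary real analysis, we use two textbook facts [2, Theorem 4.30 and Corollary 3.9]. A bounded, uniformly integrable sequence in $L^1(0,T)$ has a weakly convergent subsequence (Dunford–Pettis). A convex lower semicontinuous functional on a Banach space is weakly lower semicontinuous (Mazur).

Minimizers are constructed in §2 and studied in §3. The two theorems are deduced in §4.

## 2. Existence of minima

For $z=(x,p)$ write $z^\perp=(-p,x)$, so that (1.1) reads $\dot z^\perp=\nabla H(z)$. Convexity and $H(0)=0$ give

$$H(\lambda z)\ge\lambda H(z)\qquad(\lambda\ge1), \tag{2.1}$$

so $H(z)\to\infty$ as $|z|\to\infty$.

The conjugate $G$ is convex and lower semicontinuous, takes values in $[0,\infty]$, and satisfies $G(0)=0$. A differentiable concave function is maximal exactly where its gradient vanishes. Hence

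$$G(u)+H(\zeta)-\langle u,\zeta\rangle\ge0,\quad\text{with equality if and only if }u=\nabla H(\zeta). \tag{2.2}$$

Taking $\zeta=0$ shows that $G(u)>0$ for $u\neq0$. Restricting the supremum that defines $G$ to a box gives

$$G(u,v)\ge\gamma|u|+\alpha|v|-h(\gamma,\alpha)\qquad(u,v\in\mathbb R^n,\ \gamma,\alpha>0). \tag{2.3}$$

Fix $T>0$. A *loop* is an absolutely continuous map $z=(x,p)\colon[0,T]\to\mathbb R^{2n}$ with $z(0)=z(T)=0$. We write $\|x\|=\max_t|x(t)|$, and integrals are over $[0,T]$ unless otherwise indicated. Set

$$I(z)=\int G(\dot z^\perp),\qquad \mathcal A(z)=-\int\langle\dot p,x\rangle,\qquad\text{so that}\quad J_T=I-\mathcal A.$$

For loops $z$ and $w$, integration by parts gives

$$\mathcal A(z+\varepsilon w)=\mathcal A(z)+\varepsilon\int\langle\dot w^\perp,z\rangle+\varepsilon^2\mathcal A(w). \tag{2.4}$$

### 2.1. Local minima

**Theorem 2.1.** *Suppose that $\gamma,\alpha>0$ satisfy*

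$$T\,h(\gamma,\alpha)<\gamma\alpha. \tag{2.5}$$

*Then $J_T$ attains its minimum over the loops with $\|x\|<\gamma$. Every minimizer satisfies $\mathcal A<\gamma\alpha$ and also minimizes $J_T$ over the loops with $\mathcal A\le\gamma\alpha$.*

The proof rests on the following observation.

**Lemma.** *Assume (2.5), and let $z$ be a loop with $J_T(z)\le0$. Then the conditions $\mathcal A(z)\le\gamma\alpha$ and $\|x\|\le\gamma$ are equivalent. They imply $\mathcal A(z)<\gamma\alpha$ and $\|x\|<\gamma/2$.*

*Proof.* Put $X=\int|\dot x|$ and $P=\int|\dot p|$. Then $\mathcal A(z)\le\|x\|P$, and $\|x\|\le X/2$ because $x$ vanishes at both endpoints. From (2.3), (2.5) and $I(z)\le\mathcal A(z)$ we get

$$\gamma P+\alpha X<\mathcal A(z)+\gamma\alpha. \tag{2.6}$$

If $\mathcal A(z)\le\gamma\alpha$, then (2.6) gives $X<2\gamma$, so $\|x\|<\gamma$.

If $\|x\|\le\gamma$, then $\mathcal A(z)\le\gamma P$, and (2.6) gives $X<\gamma$. Thus $\|x\|<\gamma/2$. It follows that $2\mathcal A(z)\le\gamma P<\mathcal A(z)+\gamma\alpha$, that is, $\mathcal A(z)<\gamma\alpha$. ∎

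*Proof of Theorem 2.1.* The zero loop satisfies both constraints and has $J_T=0$, so only loops with $J_T\le0$ matter. By the Lemma, both problems therefore amount to minimizing $J_T$ on the same set

$$K=\{z: J_T(z)\le0,\ \mathcal A(z)\le\gamma\alpha\},$$

and $\mathcal A<\gamma\alpha$ on $K$.

Let $(z_j)$ be a minimizing sequence in $K$. Then $I(z_j)\le\gamma\alpha$. For every measurable $E\subset[0,T]$ and every $k>0$, inequality (2.3) yields

$$\int_E|\dot z_j|\le\frac{\gamma\alpha+|E|\,h(k,k)}{k}.$$

So $(\dot z_j)$ is bounded in $L^1$ and uniformly integrable, and $(z_j)$ is equicontinuous. Along a subsequence, $z_j$ converges uniformly to a loop $z$, and $\dot z_j\to\dot z$ weakly in $L^1$. Consequently $\mathcal A(z_j)\to\mathcal A(z)$.

As a function of $\dot z\in L^1$, the functional $I$ is convex, and it is lower semicontinuous by Fatou's lemma. Hence $I(z)\le\liminf I(z_j)$. Thus $z$ lies in $K$ and minimizes $J_T$ there. ∎

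### 2.2. Global minima

**Proposition 2.2.** *Assume $(\mathrm C_\infty)$. For every $T>0$ there is $\gamma_0>0$ such that each $\gamma\ge\gamma_0$ satisfies (2.5) with some $\alpha$. For these $\gamma$, the minimizers in Theorem 2.1 minimize $J_T$ over all loops.*

*Proof.* Choose $\sigma$ with $R<\sigma<1/S$, and take $\alpha=\gamma^\sigma$. With $C=\max_{|z|\le\Delta}H(z)$, we have

$$\frac{h(\gamma,\alpha)}{\gamma\alpha}\le C\gamma^{-1-\sigma}+A\gamma^{R-\sigma}+B\gamma^{\sigma S-1}\longrightarrow0\qquad(\gamma\to\infty).$$

This gives $\gamma_0$. A loop with $J_T\le0$ cannot have $\|x\|\ge\gamma_0$, since the Lemma with $\gamma=\|x\|$ would give $\|x\|<\|x\|/2$. ∎

## 3. Properties of the minimizers

In §3.1 and §3.3, a *minimizer* is a loop as in Theorem 2.1, with (2.5) in force. Note that $I(z)\le\mathcal A(z)<\infty$ for such a loop.

### 3.1. Hamilton's equations

**Proposition 3.1.** *Every minimizer $z$ is $C^1$, and $z+c$ solves (1.1) for some $c\in\mathbb R^{2n}$.*

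*Proof.* The $C^1$ function $c\mapsto\int H(z+c)$ tends to infinity with $|c|$. Let $c$ be a minimum point and put $y=z+c$. Then $\int\nabla H(y)=0$, so there is a loop $w$ with

$$\dot w^\perp=\nabla H(y).$$

By the equality case of (2.2),

$$I(w)=\int\{\langle\dot w^\perp,y\rangle-H(y)\}<\infty. \tag{3.1}$$

Since $\mathcal A(z)<\gamma\alpha$, the loop $z+\varepsilon(w-z)$ satisfies the area constraint for small $\varepsilon>0$. Minimality, the convexity of $I$ and (2.4) give

$$0\le\frac{J_T(z+\varepsilon(w-z))-J_T(z)}{\varepsilon}\le I(w)-I(z)-\int\langle\dot w^\perp-\dot z^\perp,z\rangle-\varepsilon\mathcal A(w-z).$$

In the last integral we may replace $z$ by $y$, because $\dot w-\dot z$ has mean zero. Letting $\varepsilon\to0$ and substituting (3.1), we obtain

$$\int\{G(\dot z^\perp)+H(y)-\langle\dot z^\perp,y\rangle\}\le0.$$

By (2.2) the integrand is nonnegative. It therefore vanishes almost everywhere, and so $\dot y^\perp=\dot z^\perp=\nabla H(y)$ almost everywhere. The right side is continuous, so $y$ is $C^1$ and the equation holds everywhere. ∎

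Since $y(0)=y(T)$, the equation gives $\dot y(0)=\dot y(T)$. Thus $y$ extends to a $T$-periodic solution on $\mathbb R$.

Following [5], let $P_T^\gamma$ denote the problem of minimizing $J_T$ over the $C^1$ loops with $\|x\|<\gamma$, where $0<\gamma\le\infty$. Our minimizers are $C^1$, so Theorem 2.1 and Proposition 2.2 give the existence theorems of that paper.

**Corollary.** *If $0<\gamma<\infty$ and $0<T<\sup_{\alpha>0}\gamma\alpha/h(\gamma,\alpha)$, then $P_T^\gamma$ has a solution. If $(\mathrm C_\infty)$ holds, then $P_T^\infty$ has a solution for every $T>0$.*

### 3.2. Nontriviality

One test loop serves for both small and large periods.

**Proposition 3.2.** *If $\xi,\eta>0$ and $T\,m(\xi,\eta)\ge20\,\xi\eta$, then there is a loop with $\|x\|=5\xi$ and $J_T<0$.*

*Proof.* Put $M=20\xi\eta/T$ and $N(x,p)=\max\{|x|/\xi,\ |p|/\eta\}$. We have $H\ge M$ where $N=1$, so (2.1) gives $H\ge MN$ where $N\ge1$. Hence $MN-H\le M$ everywhere. Since $\langle(u,v),\zeta\rangle\le(\xi|u|+\eta|v|)N(\zeta)$, it follows that

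$$G(u,v)\le M\qquad\text{whenever }\ \xi|u|+\eta|v|\le M.$$

Fix a unit vector $e\in\mathbb R^n$. Let $z$ run around the rectangle

$$(0,0)\to(0,5\eta e)\to(5\xi e,5\eta e)\to(5\xi e,0)\to(0,0),$$

covering each side at constant speed in time $T/4$. On every side $\xi|\dot p|+\eta|\dot x|=M$. Therefore $I(z)\le TM=20\xi\eta$, whereas $\mathcal A(z)=25\xi\eta$. ∎

### 3.3. The minimal period

**Proposition 3.3.** *If a minimizer $z$ is not identically zero, then the solution $z+c$ has minimal period $T$.*

*Proof.* The solution is nonconstant, so its minimal period is $T/k$ for some integer $k\ge1$. Then $w(t)=\sqrt k\,z(t/k)$ is a loop. Convexity and $G(0)=0$ give $G(u/\sqrt k)\le G(u)/\sqrt k$. A change of variable and the $T/k$-periodicity of $z$ now show that

$$\mathcal A(w)=\mathcal A(z),\qquad I(w)\le I(z)/\sqrt k.$$

Thus $w$ satisfies the area constraint, and minimality forces $I(z)\le I(w)$. Since $G>0$ away from the origin, $0<I(z)<\infty$. Hence $k=1$. ∎

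## 4. Trajectories of prescribed minimal period

Together, the preceding results give a criterion that involves $H$ on two boxes only.

**Theorem 4.1.** *Suppose that $\xi,\eta,\gamma,\alpha>0$ satisfy $5\xi<\gamma$ and*

$$\frac{20\,\xi\eta}{m(\xi,\eta)}\le T<\frac{\gamma\alpha}{h(\gamma,\alpha)}.$$

*Then (1.1) has a solution of minimal period $T$.*

*Proof.* Theorem 2.1 provides a minimizer, which is nonzero by Proposition 3.2. Apply Propositions 3.1 and 3.3. ∎

*Proof of Theorem 1.1.* (i) Since $T<T^*$, we can fix $\gamma,\alpha$ satisfying (2.5). Choose $\sigma$ with $r<\sigma<1/s$, and take $\eta=\xi^\sigma$. On the boundary of the box, either $|x|=\xi$ or $|p|=\eta$. For small $\xi$, condition $(\mathrm C_0)$ therefore gives

$$\frac{m(\xi,\eta)}{\xi\eta}\ge\min\{a\xi^{r-\sigma},\ b\xi^{\sigma s-1}\}\longrightarrow\infty\qquad(\xi\to0).$$

So Theorem 4.1 applies when $\xi$ is small enough.

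(ii) Take $\xi=\eta=1$. By Proposition 2.2, there are $\gamma>5$ and $\alpha$ satisfying (2.5). Apply Theorem 4.1.

(iii) Proposition 2.2 shows that $T^*=\infty$, so (i) covers every $T>0$. ∎

*Proof of Theorem 1.2.* Take $H(x,p)=V(x)+|p|^2/2$, for which $h(\gamma,\alpha)=v(\gamma)+\alpha^2/2$. Decreasing $\lambda$ preserves the hypothesis near $0$, so we may assume $\lambda<1$. Then $(\mathrm C_0)$ holds with $r=1-\lambda$ and $s=1$, and Theorem 1.1(i) applies. Since $p=\dot x$, the functions $x$ and $(x,p)$ have the same minimal period. ∎

**Remark.** The remaining existence theorem of [5], its Theorem 4.1, concerns periods with $t_0<T<T^*$, where $t_0=\pi\limsup_{z\to0}|z|^2/H(z)$. It follows in the same way, again with minimal period $T$, if the rectangle is replaced by a circle as in [6].

Indeed, choose $\kappa>\pi/T$ and $\rho>0$ such that $H(\zeta)\ge\kappa|\zeta|^2$ for $|\zeta|\le\rho$. By (2.1), $H(\zeta)\ge\kappa\rho|\zeta|$ for $|\zeta|\ge\rho$. Hence $G(u)\le|u|^2/(4\kappa)$ for $|u|\le\kappa\rho$. For small $\tau>0$, the loop

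$$z(t)=\tau\big((1-\cos\theta)e,\ (\sin\theta)e\big),\qquad\theta=2\pi t/T,$$

has $\|x\|=2\tau$ and $I(z)\le\pi^2\tau^2/(\kappa T)<\pi\tau^2=\mathcal A(z)$. So the minimizer of Theorem 2.1 is nonzero, and Propositions 3.1 and 3.3 apply.
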